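\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{A recurrence for Jack polynomials and its application to\\
the ratio of extreme eigenvalues in the sphericity test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shimizu and Hashiguchi expressed the null density of the ratio of the extreme
eigenvalues of a singular beta-Wishart matrix as a series of Jack polynomials.
Their proof quotes an integral of Selberg type and the binomial series of matrix
argument. We give a short proof that quotes neither. The integral of a Jack
polynomial and its value at the identity, each divided by a Pochhammer symbol,
satisfy the same recurrence, whose coefficients never have to be computed.
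The density then follows from one change of variables. The proof is the same for
every $\beta>0$ and includes the convergence of the series.
\end{abstract}

\end{frontmatter}

\section{Introduction}

\noindent
Since the work of Constantine~\cite{C1963} and James~\cite{James1964}, exact
distributions of Wishart eigenvalues have commonly been written as series of zonal
polynomials. Sugiyama~\cite{Sugiyama1970} found such a series for the ratio of the
extreme eigenvalues, a statistic for testing sphericity, when the matrix is real and
nonsingular. Ratnarajah et al.~\cite{RVA2004} treated complex matrices.
Shimizu and Hashiguchi~\cite{SH} used Jack polynomials to obtain the density for
singular real, complex and quaternion matrices, which is the main theorem of their
paper. Following Sugiyama, they expand two factors of the joint density, change
variables twice, and integrate term by term. They quote the binomial series for one
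of the expansions, and take the integral of each term from
Sugiyama~\cite{Sugiyama1967} and Shimizu and Hashiguchi~\cite{SH2021a}.

The difficulty lies in this integral, which by homogeneity is equivalent to a case of
the integral of Kadell~\cite{Kadell1997}; see also Kaneko~\cite{Kaneko1993}.
Constantine~\cite{C1963} evaluated the real case by Laplace transforms on the cone of
positive definite matrices. Warnaar~\cite{Warnaar2008} gave a short proof for general
$\beta$ from two other multiple integrals, those of Okounkov--Olshanski and
Dixon--Anderson. Aomoto~\cite{Aomoto1987} treated the elementary symmetric functions by
integration by parts. Bawane et al.~\cite{BKS2022} obtained the Gaussian and Laguerre
analogues from commutators with the Laplace--Beltrami operator, the Cauchy identity
and the product formula for a Jack polynomial at the identity. Recently, Chen et
al.~\cite{CWZ2026} proved a generalization of Kadell's integral by a recurrence that
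removes one box from a pair of partitions. They solve it with explicit Pieri
coefficients and a residue calculation. These last two arguments are the closest to ours.

In this paper, we prove the theorem of~\cite{SH} without quoting the value of any
integral of Jack polynomials. We use their definition and the fact that multiplication
by the trace adds one box to a partition, while differentiation removes one. No matrix
Laplace transform, hook length, explicit Pieri coefficient or Cauchy identity is needed.
Section~\ref{sec:02} proves the binomial series and the integral. Both identities are
known, and the operators and commutators that we use can be found in Baker and
Forrester~\cite{BF1997}. The simplification, which we have not seen elsewhere, is that
evaluation at the identity matrix supplies the solution of the recurrence.
In Section~\ref{sec:03}, we keep Sugiyama's two expansions but apply them to the
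distribution function, which is a single integral over a cube.
Section~\ref{sec:04} checks the result against published numerical values.

\section{Recurrence for the integral of Jack polynomials}\label{sec:02}

Fix $\beta>0$ and an integer $d\ge1$, and put $\theta=\beta/2$.
Let $Y=\mathrm{diag}(y_1,\dots,y_d)$, with determinant $|Y|$ and trace $e_1$, and let
$\Delta(y)=\prod_{i<j}|y_i-y_j|$. The multivariate gamma function is
$\Gamma_q(s)=\pi^{q(q-1)\theta/2}\prod_{i=1}^q\Gamma\{s-(i-1)\theta\}$.
For $s>(q-1)\theta$, the classical normalizing constant of the Wishart eigenvalue
density is~\cite{DE2002,Forrester2010}
\begin{align}\label{laguerre}
J_q(s)=\int_{(0,\infty)^q}\Delta(z)^\beta\prod_{i=1}^q z_i^{s-(q-1)\theta-1}e^{-z_i}\,dz
=\frac{q!\,\Gamma_q(s)}{\pi^{q(q-1)\theta/2}}\prod_{j=1}^q\frac{\Gamma(j\theta)}{\Gamma(\theta)}.
\end{align}

Let $P^k_d$ be the set of partitions $\kappa$ of $k=|\kappa|$ into at most $d$ parts.
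We identify $\kappa$ with its set of boxes $(i,j)$, $1\le j\le\kappa_i$, and put
\begin{align*}
\rho_\kappa=\sum_{(i,j)\in\kappa}\{j-1-(i-1)\theta\},\qquad
(s)_\kappa=\prod_{(i,j)\in\kappa}\{s+j-1-(i-1)\theta\}.
\end{align*}
Write $\mu\nearrow\kappa$ if $\kappa$ is obtained by adding one box to $\mu$. Then
\begin{align}\label{poch}
(s)_\kappa=(s+\rho_\kappa-\rho_\mu)\,(s)_\mu\qquad(\mu\nearrow\kappa).
\end{align}
With $\partial_i=\partial/\partial y_i$ and
$\partial_{ij}=(y_i-y_j)^{-1}(\partial_i-\partial_j)$, define
\begin{align*}
E=\sum_i\partial_i,\qquad N=\sum_iy_i\partial_i,\qquad
D=\frac12\sum_iy_i^2\partial_i^2+\theta\sum_{i<j}y_iy_j\partial_{ij}.
\end{align*}
The usual Laplace--Beltrami operator is $2D+\beta(d-1)N$. Thus the standard definition
of Jack polynomials~\cite{BF1997,Stanley1989} reads as follows; we omit the superscript
$\beta$ used in~\cite{SH}.

\begin{definition}\label{def1}
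The Jack polynomials $C_\kappa(Y)$, $\kappa\in P^k_d$, form the basis of the homogeneous
symmetric polynomials of degree $k$ determined by three conditions:
\begin{enumerate}
\item $C_\kappa$ is a linear combination of the monomial symmetric functions indexed by
partitions dominated by $\kappa$, and the one indexed by $\kappa$ has a nonzero coefficient.
\item $DC_\kappa=\rho_\kappa C_\kappa$.
\item $\sum_{\kappa\in P^k_d}C_\kappa=e_1^k$.
\end{enumerate}
\end{definition}

The coefficients $g^\delta_{\kappa,\tau}$ are defined by
$C_\kappa C_\tau=\sum_\delta g^\delta_{\kappa,\tau}C_\delta$.
The only further property that we need is that
\begin{align}\label{onebox}
e_1C_\mu=\sum_{\kappa:\,\mu\nearrow\kappa}u_{\mu\kappa}C_\kappa,\qquad
EC_\kappa=\sum_{\mu:\,\mu\nearrow\kappa}v_{\kappa\mu}C_\mu
\end{align}
for some constants $u_{\mu\kappa}$ and $v_{\kappa\mu}$, whose values play no role.
This is standard~\cite[Eqs.~(3.4) and (2.13a)]{BF1997}. To show that it does not
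depend on the identities below, we derive it from orthogonality in the Appendix.

\begin{lemma}\label{lemma1}
For real $s$, $|x|<1$ and $y\in[0,1]^d$,
\begin{align*}
|I_d-xY|^{-s}=\sum_{t=0}^\infty\frac{x^t}{t!}\sum_{\tau\in P^t_d}(s)_\tau C_\tau(Y).
\end{align*}
\end{lemma}

\begin{proof}
Let $R=[D,e_1]+se_1=\sum_iy_i^2\partial_i+se_1$. The left-hand side $\phi$ satisfies
$\partial\phi/\partial x=s\phi\sum_iy_i/(1-xy_i)=R\phi$, so its $t$-th derivative at
$x=0$ is $R^t1$. Let $T$ be the linear map $C_\kappa\mapsto(s)_\kappa C_\kappa$.
By \eqref{onebox}, $RC_\mu=\sum_\kappa u_{\mu\kappa}(s+\rho_\kappa-\rho_\mu)C_\kappa$,
and so \eqref{poch} gives $RTC_\mu=T(e_1C_\mu)$. Hence
$R^t1=T(e_1^t)=\sum_{\tau\in P^t_d}(s)_\tau C_\tau$.
\end{proof}

From now on, let
\begin{align*}
a=(d+1)\theta+1,\qquad b=(d-1)\theta+1,\qquad c=a+b=d\beta+2,\qquad
w(y)=|Y|^\beta\Delta(y)^\beta .
\end{align*}

\begin{lemma}\label{lemma2}
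For every partition $\delta$ with at most $d$ parts,
\begin{align}\label{integral}
\int_{[0,1]^d}C_\delta(Y)\,w(y)\,dy=Z\,\frac{(a)_\delta}{(c)_\delta}\,C_\delta(I_d),
\qquad\text{where}\quad Z=J_d(b)\frac{\Gamma_d(a)}{\Gamma_d(c)}.
\end{align}
\end{lemma}

\begin{proof}
Put $A_s=[E,D]+sE-2D-cN$. The commutator is found by applying $E$ to the coefficients
of $D$, so
\begin{align*}
A_s=\sum_iy_i(1-y_i)\partial_i^2+\theta\sum_{i<j}(y_i+y_j-2y_iy_j)\partial_{ij}
+\sum_i(s-cy_i)\partial_i .
\end{align*}
We claim that every symmetric polynomial $\varphi$ satisfies
\begin{align}\label{vanish}
(A_c\varphi)(I_d)=0,\qquad \int_{[0,1]^d}(A_a\varphi)\,w\,dy=0 .
\end{align}
The first equation holds because $\partial_{ij}\varphi$ is a polynomial and all three
kinds of coefficients of $A_c$ vanish at $Y=I_d$. For the second, the identity
$2y_i(1-y_i)=(y_i+y_j-2y_iy_j)+(y_i-y_j)(1-2y_i)$ gives
\begin{align*}
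\frac{\partial_i\{y_i(1-y_i)w\}}{w}
=1-2y_i+\beta(1-y_i)+\theta\sum_{j\ne i}\frac{2y_i(1-y_i)}{y_i-y_j}
=a-cy_i+\theta\sum_{j\ne i}\frac{y_i+y_j-2y_iy_j}{y_i-y_j}.
\end{align*}
Therefore $wA_a\varphi=\sum_i\partial_i\{y_i(1-y_i)w\,\partial_i\varphi\}$.
As $\beta>0$, each summand is integrable, and the function in braces is absolutely
continuous in $y_i$. That function vanishes at $y_i=0$ and $y_i=1$, which proves
\eqref{vanish}.

For $s=a$ and $s=c$, all $(s)_\delta$ are positive, and \eqref{poch} and \eqref{onebox} give
\begin{align*}
A_s\frac{C_\delta}{(s)_\delta}
=\sum_{\mu\nearrow\delta}v_{\delta\mu}\frac{C_\mu}{(s)_\mu}
-(2\rho_\delta+c|\delta|)\frac{C_\delta}{(s)_\delta}.
\end{align*}
By \eqref{vanish}, both $h_\delta=C_\delta(I_d)/(c)_\delta$ and
$h_\delta=\int C_\delta w\,dy/(a)_\delta$ solve the recurrence
\begin{align*}
(2\rho_\delta+c|\delta|)\,h_\delta=\sum_{\mu\nearrow\delta}v_{\delta\mu}h_\mu .
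\end{align*}
Each box of $\delta$ contributes at least $c-(d-1)\beta>0$ to the factor on the left,
so a solution is determined by $h_\emptyset$. The two solutions are therefore
proportional, which is \eqref{integral} with $Z=\int w\,dy$.

To find $Z$, take $\delta=(j,\dots,j)$. It dominates no other element of $P^{jd}_d$, so
$C_\delta$ is a nonzero multiple of $|Y|^j$. After the substitution $y_i=1-z_i/j$,
the identity just proved becomes
\begin{align*}
\int_{[0,j]^d}\Delta(z)^\beta\prod_{i=1}^d\Bigl(1-\frac{z_i}{j}\Bigr)^{j+\beta}dz
=Z\,\frac{\Gamma_d(c)}{\Gamma_d(a)}\cdot\frac{j^{db}\,\Gamma_d(a+j)}{\Gamma_d(c+j)} .
\end{align*}
As $j\to\infty$, the last fraction tends to $1$. The left-hand side tends to $J_d(b)$
by dominated convergence, since $(1-z_i/j)^{j+\beta}\le e^{-z_i}$.
\end{proof}

\section{Null distribution of the ratio of the extreme eigenvalues}\label{sec:03}

Let $X$ be an $m\times n$ real, complex or quaternion matrix, for $\beta=1,2,4$
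respectively, with density proportional to
$\exp\{-\beta\,\mathrm{tr}(XX^\ast)/(2\sigma^2)\}$.
Then $W=XX^\ast$ has the beta-Wishart distribution $W^\beta_m(n,\sigma^2I_m)$,
which is its law under the hypothesis of sphericity. For $m>n$ the matrix $W$ is
singular, but its positive eigenvalues $\ell_1>\dots>\ell_n$ are the eigenvalues of the
nonsingular $n\times n$ Wishart matrix $X^\ast X$. By the classical formula for that
case~\cite{DE2002,Forrester2010}, the numbers $\theta\ell_i/\sigma^2$, listed in random
order, have the joint density
\begin{align}\label{joint}
\frac{1}{J_n(m\theta)}\,\Delta(z)^\beta\prod_{i=1}^nz_i^{p}e^{-z_i},
\qquad z\in(0,\infty)^n,\qquad p=(m-n+1)\theta-1 .
\end{align}
We apply Section~\ref{sec:02} with $d=n-1$, so that $a=n\beta/2+1$,
$b=(n-2)\beta/2+1$ and $c=(n-1)\beta+2$. We also put
\begin{align*}
M=mn\beta/2,\qquad \nu=da=(n-1)(n\beta+2)/2 .
\end{align*}

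\begin{theorem}[Shimizu and Hashiguchi~\cite{SH}]\label{theorem1}
If $W\sim W^\beta_m(n,\sigma^2I_m)$ and $m>n\ge2$, then $1-\ell_n/\ell_1$ has the density
\begin{align}\label{density}
f(x)={}&C\sum_{k=0}^\infty\sum_{\kappa\in P^k_{n-1}}\frac{\Gamma(M+k)}{n^kk!}
\sum_{t=0}^\infty\frac{\nu+k+t}{t!}\,x^{\nu+k+t-1}\nonumber\\
&\times\sum_{\tau\in P^t_{n-1}}\sum_{\delta\in P^{k+t}_{n-1}}
\frac{g^\delta_{\kappa,\tau}\{(n-m-1)\beta/2+1\}_\tau\,(n\beta/2+1)_\delta\,C_\delta(I_{n-1})}
{\{(n-1)\beta+2\}_\delta}
\end{align}
on $0<x<1$, where
\begin{align*}
C=\frac{\pi^{(n-1)\beta/2}\,\Gamma(\beta/2)\,\Gamma_{n-1}(n\beta/2+1)\,\Gamma_{n-1}\{(n-2)\beta/2+1\}}
{n^{mn\beta/2}\,\Gamma(n\beta/2)\,\Gamma_n(m\beta/2)\,\Gamma_{n-1}\{(n-1)\beta+2\}} .
\end{align*}
\end{theorem}

The factor $\pi^{(n-1)\beta/2}\Gamma(\beta/2)$ equals $\pi^{n/2}$ for $\beta=1$ and
$\pi^{(n-1)\beta/2}$ for $\beta=2,4$. It is the factor written $\pi^r$ in~\cite{SH}.

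\begin{proof}
Let $F(x)=\Pr(1-\ell_n/\ell_1\le x)$. By symmetry, $F(x)$ is $n$ times the integral of
\eqref{joint} over the region where $(1-x)z_n\le z_i\le z_n$ for $i=1,\dots,d$.
Substitute $z_i=z_n(1-xy_i)$ with $y\in[0,1]^d$. The Jacobian is $(xz_n)^d$, and
\begin{align*}
\Delta(z)^\beta=(xz_n)^{nd\theta}w(y),\qquad
\prod_{i=1}^nz_i^p=z_n^{np}|I_d-xY|^p,\qquad
\sum_{i=1}^nz_i=z_n(n-xe_1).
\end{align*}
The powers of $x$ and $z_n$ combine to $x^\nu z_n^{M-1}$. Integrating over $z_n$, we get
\begin{align}\label{cube}
F(x)=\frac{n\,x^\nu}{J_n(m\theta)}\int_{[0,1]^d}
\frac{\Gamma(M)}{(n-xe_1)^M}\,|I_d-xY|^p\,w(y)\,dy .
\end{align}
Expand $|I_d-xY|^p$ by Lemma~\ref{lemma1}. For the other factor, the scalar binomial
series and Definition~\ref{def1} give
\begin{align*}
\frac{\Gamma(M)}{(n-xe_1)^M}
=\frac1{n^M}\sum_{k=0}^\infty\frac{\Gamma(M+k)}{n^kk!}\,x^k\sum_{\kappa\in P^k_d}C_\kappa(Y).
\end{align*}
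Uniformly on the cube, these two power series in $x$ are dominated coefficientwise by
those of $(1-x)^{-d|p|}$ and $\Gamma(M)\{n-(n-1)x\}^{-M}$. Their product may therefore be
integrated term by term, and the resulting double series in $(k,t)$ converges
absolutely for $0<x<1$. As $C_\kappa$ is bounded on the cube, the sum over $t$ also
converges for each single $\kappa$. Writing
$C_\kappa C_\tau=\sum_\delta g^\delta_{\kappa,\tau}C_\delta$ and applying
Lemma~\ref{lemma2}, we obtain
\begin{align}\label{cdf}
F(x)=\frac{nZ}{n^MJ_n(m\theta)}\sum_{k=0}^\infty\sum_{\kappa\in P^k_d}\frac{\Gamma(M+k)}{n^kk!}
\sum_{t=0}^\infty\frac{x^{\nu+k+t}}{t!}
\sum_{\tau\in P^t_d}\sum_{\delta\in P^{k+t}_d}
g^\delta_{\kappa,\tau}\,(-p)_\tau\frac{(a)_\delta}{(c)_\delta}\,C_\delta(I_d).
\end{align}
The leading factor is $C$, because \eqref{laguerre} gives
\begin{align*}
\frac{nJ_{n-1}(b)}{J_n(m\theta)}
=\frac{\pi^{(n-1)\theta}\,\Gamma(\theta)\,\Gamma_{n-1}(b)}{\Gamma(n\theta)\,\Gamma_n(m\theta)} .
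\end{align*}
Finally, \eqref{cdf} is $x^\nu$ times an absolutely convergent power series, so it can
be differentiated term by term. Since $-p=(n-m-1)\beta/2+1$, this gives \eqref{density}.
\end{proof}

The matrix $W$ entered the proof only through \eqref{joint}, and neither $m$ nor
$\beta$ had to be an integer. We have therefore also proved the following.

\begin{corollary}
Let $\beta>0$ and $m>n-1$ be real, where $n\ge2$, and let $z$ have the density
\eqref{joint}. Then $1-\min_iz_i/\max_iz_i$ has the distribution function \eqref{cdf}
and the density \eqref{density} on $0<x<1$.
\end{corollary}

In particular, the same formulas hold for a nonsingular beta-Wishart matrix of order
$n$ with $m$ degrees of freedom.

\section{Numerical check}\label{sec:04}

For $n=2$ and $\beta=1$, the series can be summed by hand. Here $C_{(k)}(Y)=y_1^k$,
$g^{(k+t)}_{(k),(t)}=1$, $\nu=2$, $(a)_{(k+t)}/(c)_{(k+t)}=2/(2+k+t)$ and
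$C=1/\{8\Gamma(m-1)\}$. The sums over $k$ and $t$ in \eqref{density} separate and give
\begin{align*}
f(x)=\frac{m-1}{4}\,x\,(1-x)^{(m-3)/2}\Bigl(1-\frac x2\Bigr)^{-m},\qquad
F(x)=1-\biggl\{\frac{4(1-x)}{(2-x)^2}\biggr\}^{(m-1)/2}.
\end{align*}
The total mass is $1$, as it should be. For $m=5$, the mean is $2/3$ and the variance is
$200/9-32\log2=0.0415\ldots$. These agree with the values $0.667$ and $0.0415$ in
Table~2 of~\cite{SH}.

\section*{Appendix. Derivation of \eqref{onebox} from orthogonality}

Let $Q_\kappa$ be the multiple of $C_\kappa$ with leading coefficient $1$. The rule
$Q_{\kappa+(1,\dots,1)}=|Y|Q_\kappa$ extends the definition to all weakly decreasing
$\kappa\in\mathbb{Z}^d$. These eigenfunctions of $D$ form a basis of the symmetric
Laurent polynomials that is orthogonal on the torus $|y_1|=\dots=|y_d|=1$ with weight
$\Delta(y)^\beta$~\cite[Section~VI.10]{Macdonald1995}. The degree of $Q_\kappa$ in $y_1$
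is $\kappa_1$, and the coefficient of $y_1^{\kappa_1}$ is $Q_{\kappa^-}(y_2,\dots,y_d)$,
where $\kappa^-=(\kappa_2,\dots,\kappa_d)$. Indeed, this coefficient inherits
condition~1 of Definition~\ref{def1}, and condition~2 follows by comparing the highest
powers of $y_1$ in $DQ_\kappa=\rho_\kappa Q_\kappa$.

On the torus, $\bar e_1=\sum_iy_i^{-1}$ is the complex conjugate of $e_1$. Hence
$Q_\kappa$ occurs in $e_1Q_\mu$ if and only if $Q_\mu$ occurs in $\bar e_1Q_\kappa$.
We show by induction on $d$ that $\kappa-\mu$ is then a standard basis vector, the case
$d=1$ being clear. The degrees of the two products in $y_1$ give
$\mu_1\le\kappa_1\le\mu_1+1$.
\begin{itemize}
\item If $\kappa_1=\mu_1+1$, the coefficient of $y_1^{\kappa_1}$ in $e_1Q_\mu$ is
$Q_{\mu^-}$, so $\kappa^-=\mu^-$.
\item If $\kappa_1=\mu_1$, the coefficient of $y_1^{\kappa_1}$ in $\bar e_1Q_\kappa$ is
$(y_2^{-1}+\dots+y_d^{-1})Q_{\kappa^-}$. Then $Q_{\mu^-}$ occurs in this product, and the
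induction hypothesis applies.
\end{itemize}
This proves the first half of \eqref{onebox}. Direct differentiation gives
$D\bar e_1=b\bar e_1$, and hence $E=b\bar e_1-[D,\bar e_1]$. So $EQ_\kappa$ involves
only those $Q_\mu$ that occur in $\bar e_1Q_\kappa$. When $\kappa$ is a partition,
$EQ_\kappa$ is a polynomial, so only partitions $\mu$ occur in it. This proves the
second half.

\begin{thebibliography}{00}

\bibitem{Aomoto1987}
K. Aomoto,
Jacobi polynomials associated with Selberg integrals,
{\it SIAM J. Math. Anal}. {\bf 18} (1987) 545--549.

\bibitem{BF1997}
T. H. Baker and P. J. Forrester,
The Calogero--Sutherland model and generalized classical polynomials,
{\it Comm. Math. Phys}. {\bf 188} (1997) 175--216.
Equation numbers refer to arXiv:solv-int/9608004.

\bibitem{BKS2022}
A. Bawane, P. Karimi and P. Su{\l}kowski,
Proving superintegrability in $\beta$-deformed eigenvalue models,
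2022, arXiv:2206.14763.

\bibitem{CWZ2026}
L.-F. Chen, B. Wang and K. Zhang,
Proof of the AGT conjecture at generic $\beta$,
2026, arXiv:2608.27447.

\bibitem{C1963}
A. G. Constantine,
Some non-central distribution problems in multivariate analysis,
{\it Ann. Math. Stat}. {\bf 34} (1963) 1270--1285.

\bibitem{DE2002}
I. Dumitriu and A. Edelman,
Matrix models for beta ensembles,
{\it J. Math. Phys}. {\bf 43} (2002) 5830--5847.

\bibitem{Forrester2010}
P. J. Forrester,
Log-Gases and Random Matrices,
Princeton University Press, Princeton (2010).

\bibitem{James1964}
A. T. James,
Distributions of matrix variates and latent roots derived from normal samples,
{\it Ann. Math. Stat}. {\bf 35} (1964) 475--501.

\bibitem{Kadell1997}
K. W. J. Kadell,
The Selberg--Jack symmetric functions,
{\it Adv. Math}. {\bf 130} (1997) 33--102.

\bibitem{Kaneko1993}
J. Kaneko,
Selberg integrals and hypergeometric functions associated with Jack polynomials,
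{\it SIAM J. Math. Anal}. {\bf 24} (1993) 1086--1110.

\bibitem{Macdonald1995}
I. G. Macdonald,
Symmetric Functions and Hall Polynomials, 2nd ed.,
Oxford University Press, Oxford (1995).

\bibitem{RVA2004}
T. Ratnarajah, R. Vaillancourt and M. Alvo,
Eigenvalues and condition numbers of complex random matrices,
{\it SIAM J. Matrix Anal. Appl}. {\bf 26} (2004) 441--456.

\bibitem{SH2021a}
K. Shimizu and H. Hashiguchi,
Heterogeneous hypergeometric functions with two matrix arguments and the exact
distribution of the largest eigenvalue of a singular beta-Wishart matrix,
{\it J. Multivariate Anal}. {\bf 183} (2021) 104714.

\bibitem{SH}
K. Shimizu and H. Hashiguchi,
Algorithm for the product of Jack polynomials and its application to the sphericity test,
2021, arXiv:2108.13283.

\bibitem{Stanley1989}
R. P. Stanley,
Some combinatorial properties of Jack symmetric functions,
{\it Adv. Math}. {\bf 77} (1989) 76--115.

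\bibitem{Sugiyama1967}
T. Sugiyama,
On the distribution of the largest latent root of the covariance matrix,
{\it Ann. Math. Stat}. {\bf 38} (1967) 1148--1151.

\bibitem{Sugiyama1970}
T. Sugiyama,
Joint distribution of the extreme roots of a covariance matrix,
{\it Ann. Math. Stat}. {\bf 41} (1970) 655--657.

\bibitem{Warnaar2008}
S. O. Warnaar,
On the generalised Selberg integral of Richards and Zheng,
2007, arXiv:0708.3107.

\end{thebibliography}

\end{document}
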